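\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sco}{\mathsf{sco}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\prob}{\textsc{SM-MwE}}

\title{A Short Proof of Fixed-Parameter Approximability\\ of Submodular Thiele Rules on Biclique-Free Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an approval election in which every voter has a monotone submodular Thiele satisfaction function and no $d$ voters have $d$ approved candidates in common. Gupta, Jain, Saha, Saurabh and Upasana [IJCAI'25] showed that a $(1-\epsilon)$-approximately optimal committee of size $k$ can be found in $(dk/\epsilon)^{\cO(d^2k)}$ times polynomial time. We give a short proof of this theorem that uses no earlier result. A single scan of the candidates, subject to quotas, produces a shortlist, and one averaging argument shows that the shortlist contains a good committee. The proof needs no case distinction on the score, no sunflower lemma and no bound on the number of edges of a biclique-free graph. It lowers the exponent to $\cO(d(d+k))$ and removes the dependence of the earlier algorithm on the ratio between voters' weights. For the same elections, a variant based on linear programming has exponent $\cO(dk)$ and yields a lossy kernel whose output has voter-specific Thiele functions.
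\end{abstract}

\section{Introduction}

In an approval-based \textsc{Multiwinner Election}, each voter $v\in\V$ approves a set $A_v$ of candidates from $\C$, and a committee $S\subseteq\C$ of at most $k$ members is to be chosen. Under a Thiele rule, the satisfaction of $v$ depends only on $|A_v\cap S|$, and the score of $S$ is the total satisfaction \citep{LS23}. We allow each voter her own satisfaction function, provided that it is monotone, submodular and zero on the empty committee. Maximizing the score is then the \textsc{Submodular Multiwinner Election} problem (\prob). It includes Proportional Approval Voting and the Chamberlin--Courant rule, the latter being \textsc{Maximum Coverage}. We write $\opt$ for the maximum score and $|\I|$ for the encoding length of an instance $\I$.

\medskip
\noindent\textbf{Context of Our Results.}
The greedy algorithm achieves the ratio $1-1/e$ \citep{NWF78}. Under Gap-ETH, no larger constant is achievable in FPT time with parameter $k$ \citep{Man20}. An FPT approximation scheme (FPT-AS) therefore needs a restriction on the profile. For ballots of bounded size it is enough to search among the candidates of highest individual score \citep{SF17,Sko17,Man19}.

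A weaker restriction is that the profile be \emph{$K_{d,d}$-free}, that is, no $d$ voters all approve the same $d$ candidates. For unweighted \textsc{Maximum Coverage} on such instances, \citet{Jain23} gave an FPT-AS, and \citet{Man25} gave a lossy kernel. Weighted coverage admits schemes on larger classes. \citet{BKL12} treat bounded VC-dimension by means of $\epsilon$-approximations. \citet{Kundu26} treat bounded semi-ladder index by randomized branching, derandomized with weighted nets, and \citet{Kar26} adapt that method to minimizing the uncovered weight. These results are stated for coverage or satisfiability objectives.

The main theorem of \citet[Theorem~1]{Gupta25} is an FPT-AS for \prob\ on $K_{d,d}$-free profiles with running time $(dk/\epsilon)^{\cO(d^2k)}|\I|^{\cO(1)}$. Their proof, like that of \citet{Man25}, has two branches. For a small target score, it bounds the degrees and applies a sunflower lemma for biclique-free graphs. For a large target score, it keeps the top candidates and bounds their overlap with a solution by a K\H{o}v\'ari--S\'os--Tur\'an type count. Both branches convert between scores and numbers of voters. The algorithm consequently depends on the ratio $\lambda_{\min}$ of the smallest to the largest value that a voter assigns to her first representative, and the stated running time treats this ratio as a constant.

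\medskip
\noindent\textbf{Our results and overview.}
We obtain the following for \prob\ on $K_{d,d}$-free profiles, with no dependence on $\lambda_{\min}$.
\begin{itemize}
\item We prove the theorem of Gupta et al.\ from first principles, with a deterministic algorithm that runs in time $(2k/\epsilon)^{\cO(d(d+k))}|\I|^{\cO(1)}$ (Theorem~\ref{thm:main}). The whole proof is in Section~\ref{sec:fptas}.
\item As a supplement, we show that linear programming computes a similar shortlist in polynomial time. This gives the running time $(2k/\epsilon)^{\cO(dk)}|\I|^{\cO(1)}$ (Corollary~\ref{cor:fast}). It also gives a $(1-\epsilon)$-approximate kernel with $(2k/\epsilon)^{\cO(d)}$ candidates and $(2k/\epsilon)^{\cO(d^2)}$ voters, whose output has voter-specific functions (Theorem~\ref{thm:kernel}).
\end{itemize}

We scan the candidates from best to worst and keep each one unless some set of its supporters already has its quota of commonly approved candidates on the shortlist. The quota falls by a factor $q\approx 2k/\epsilon$ with each additional voter. A discarded candidate $u$ thus leaves behind a group of candidates that are individually at least as good, and a voter who does not approve $u$ approves at most a $1/q$ fraction of this group. On average, a member of the group is an almost perfect substitute for $u$.

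Quotas of this geometric form are not new. \citet{FK14,FK15} use them to kernelize \textsc{$d$-Hitting Set} and \textsc{$d$-Set Packing}. \citet{MTV21} use them to solve \textsc{Maximum Coverage} exactly in a stream when all sets have size at most $d$. The group above is a \emph{spread} family in the sense familiar from \citet{ALWZ21}, and averaging over substitutes is the idea behind the bounded-ballot schemes \citep{SF17,Man19}. Our contribution is to observe that, once the scan is ordered by score, the quota rule works for candidates with arbitrarily many supporters of arbitrary weights. Biclique-freeness takes the place of the bound on set size, and one argument covers both branches of the earlier proofs.

\section{The problem in OWA notation}

The \emph{profile graph} $G=(\C,\V,E)$ joins each voter $v$ to the candidates in $A_v$. We write $N(c)$ for the set of voters who approve $c$, and $N(S)=\bigcup_{c\in S}N(c)$. Voters with empty ballots are ignored. The satisfaction of $v$ is given by an Ordered Weighted Average (OWA) vector of rationals
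\[
\lambda^v_1\ge\lambda^v_2\ge\dots\ge\lambda^v_{|A_v|}\ge0,
\]
where $\lambda^v_j$ is what she gains from her $j$th representative. These inequalities express submodularity and monotonicity. For $S\subseteq\C$ and $Y\subseteq\V$, put
\[
\sco(S)=\sum_{v\in\V}\ \sum_{j=1}^{|A_v\cap S|}\lambda^v_j
\qquad\text{and}\qquad
w(Y)=\sum_{v\in Y}\lambda^v_1 .
\]
Then $\sco(\{c\})=w(N(c))$ and $w(N(S))\le\sco(S)$. We abbreviate $(S\setminus\{u\})\cup\{c\}$ to $S-u+c$.

\section{FPT-AS for \prob}\label{sec:fptas}

We work with the optimization form of the problem.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\prob\hfill\textbf{Parameter:} $k$\\
\textbf{Input:} A profile graph $G=(\C,\V,E)$, a non-negative non-increasing vector $\lambda^v$ for each $v\in\V$, and a positive integer $k$.\\
\textbf{Task:} Find $S\subseteq\C$ with $|S|\le k$ that maximizes $\sco(S)$.}}
\end{center}

\paragraph{Overview of the algorithm.}
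Let $q=\lceil 2k/\epsilon\rceil$, so that $q-k\ge k/\epsilon$. Algorithm~\ref{alg:main} builds a shortlist $K\subseteq\C$ and searches it exhaustively. For a set $X$ of voters, let $K_X$ be the set of members of $K$ approved by every voter in $X$; in particular, $K_\emptyset=K$. A set $X$ with $|X|\le d$ has \emph{quota} $dq^{d-|X|}$, and it is \emph{full} if $|K_X|$ equals its quota.

\begin{algorithm}[h]
\caption{An FPT-AS for \prob\ on $K_{d,d}$-free profiles}\label{alg:main}
\begin{algorithmic}[1]
\State $K\gets\emptyset$
\For{each $u\in\C$, in non-increasing order of $\sco(\{u\})$}
  \If{no subset of $N(u)$ is full} add $u$ to $K$ \label{line:test}
  \EndIf
\EndFor
\State \Return a set $S\subseteq K$ with $|S|\le k$ of maximum score
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Given $d\ge1$, $\epsilon\in(0,1)$ and an instance $\I$ of \prob\ whose profile graph is $K_{d,d}$-free, Algorithm~\ref{alg:main} returns a committee of size at most $k$ and score at least $(1-\epsilon)\opt$. It is deterministic and runs in time $(2k/\epsilon)^{\cO(d(d+k))}|\I|^{\cO(1)}$.
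\end{theorem}

\begin{proof}
Adding $u$ to $K$ increases $|K_X|$, by one, only when $X\subseteq N(u)$, and no such set is full at that moment. Hence no quota is ever exceeded, and $K_X$ does not change once $X$ is full. Taking $X=\emptyset$ gives $|K|\le dq^d$.

We first bound the cost of one exchange, and then show that a cheap exchange is always available.

\begin{claim}\label{cl:swap}
Let $S\subseteq\C$, $u\in S$ and $c\in\C\setminus S$ with $\sco(\{c\})\ge\sco(\{u\})$, and let $Y=N(S)\setminus N(u)$. Then $\sco(S)-\sco(S-u+c)\le w(N(c)\cap Y)$.
\end{claim}

\begin{proof}
Voters who approve both or neither of $u$ and $c$ are unaffected. A voter $v\in N(u)\setminus N(c)$ loses at most $\lambda^v_1$. A voter $v\in N(c)\setminus N(u)$ loses nothing, and if $v\notin Y$ she gains $\lambda^v_1$, because $c$ is then her first representative. So the score falls by at most
\[
w(N(u)\setminus N(c))-w(N(c)\setminus N(u))+w(N(c)\cap Y).
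\]
The first two terms add up to $\sco(\{u\})-\sco(\{c\})\le0$.
\end{proof}

\begin{claim}\label{cl:exchange}
Let $K$ be the final shortlist. If $|S|\le k$ and $u\in S\setminus K$, then some $c\in K\setminus S$ satisfies $\sco(S-u+c)\ge(1-\epsilon/k)\,\sco(S)$.
\end{claim}

\begin{proof}
Some $X\subseteq N(u)$ was full when $u$ was scanned. All members of $K_X$ therefore precede $u$, and their individual scores are at least $\sco(\{u\})$. We have $|X|<d$, since a full set of $d$ voters would form a $K_{d,d}$ with $K_X$. Put $b=dq^{d-|X|-1}\ge1$ and $T=K_X\setminus S$. Then
\[
|T|\ \ge\ qb-k\ \ge\ (q-k)b\ \ge\ kb/\epsilon .
\]
A voter $v\in Y=N(S)\setminus N(u)$ lies outside $X$, so the quota of $X\cup\{v\}$ is $b$. She therefore approves at most $b$ members of $T$, and
\[
\sum_{c\in T}w(N(c)\cap Y)\ =\ \sum_{v\in Y}\lambda^v_1\,|A_v\cap T|\ \le\ b\,w(Y)\ \le\ b\,\sco(S).
\]
Thus some $c\in T$ has $w(N(c)\cap Y)\le(\epsilon/k)\,\sco(S)$, and Claim~\ref{cl:swap} applies to it.
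\end{proof}

Start from an optimal committee $S$ and apply Claim~\ref{cl:exchange} as long as $S\not\subseteq K$. Each application preserves $|S|$ and lowers $|S\setminus K|$ by one. We end with a committee inside $K$ of score at least $(1-\epsilon/k)^k\,\opt\ge(1-\epsilon)\opt$, and the algorithm returns one that is at least as good.

\paragraph{Running time.}
A full set $X$ has $|K_X|\ge d$, so it consists of common supporters of some $d$ members of $K$. Any $d$ candidates have fewer than $d$ common supporters. The test in Line~\ref{line:test} therefore needs to inspect at most $2^d|K|^d$ sets. The final search inspects at most $(|K|+1)^k$ committees. Since $|K|\le dq^d\le q^{2d}$ and $2\le q\le3k/\epsilon$, the bound follows.
\end{proof}

Theorem~\ref{thm:main} contains Theorem~1 of \citet{Gupta25}. Given a threshold $t$, the returned committee has score at least $(1-\epsilon)t$ whenever $\opt\ge t$, and a lower score certifies a no-instance. By monotonicity, the committee can be padded to exactly $k$ members if $|\C|\ge k$. For $d\ge2$ the running time is within $(dk/\epsilon)^{\cO(d^2k)}|\I|^{\cO(1)}$, and for $d=1$ there are no approvals.

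\section{Lossy Kernel for \prob}\label{sec:kernel}

This section is not needed for Theorem~\ref{thm:main}. It uses one outside result: feasibility of a system of rational linear inequalities can be decided in polynomial time \citep{Kha79}.

\begin{definition}[\citealp{LPRS17}]
An \emph{$\alpha$-approximate kernel} is a pair of polynomial-time algorithms. The first maps an instance to one whose size and parameter are bounded by a computable function of the original parameter. The second turns any $\beta$-approximate solution of the new instance into an $\alpha\beta$-approximate solution of the original.
\end{definition}

\paragraph{Reducing the number of candidates.}
The exponent $d^2$ in Theorem~\ref{thm:main} comes only from the search for a full set. We avoid it by asking directly for a fractional version of the group of substitutes.

\begin{lemma}\label{lem:cand}
Given $\epsilon\in(0,1)$ and an instance of \prob\ with a $K_{d,d}$-free profile graph, one can compute in polynomial time a set $K$ of $(2k/\epsilon)^{\cO(d)}$ candidates that contains a committee of size at most $k$ and score at least $(1-\epsilon)\opt$. The algorithm does not need to know $d$.
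\end{lemma}

\begin{proof}
Scan the candidates as in Algorithm~\ref{alg:main}, with the same $q$. This time, add $u$ to the current list $K$ unless there is $x\in[0,1]^K$ with
\begin{equation}\label{eq:lp}
\sum_{c\in K}x_c\ge q
\qquad\text{and}\qquad
\sum_{c\in K\cap A_v}x_c\le1\quad\text{for every }v\in\V\setminus N(u).
\end{equation}
The scan takes polynomial time. From now on $K$ is the final list.

Suppose that $|K|\ge d(2q)^d$. As is usual for finding a spread subfamily, choose $X\subseteq\V$ with $|X|\le d$ that maximizes $(2q)^{|X|}|K_X|$, and let $s=|K_X|$. The maximum is at least $|K|\ge d(2q)^d$, whereas $d$ voters have fewer than $d$ approved candidates in common. Hence $|X|<d$ and $s\ge2q$. By maximality, every voter outside $X$ approves at most $s/(2q)$ members of $K_X$. Let $u$ be the member of $K_X$ that was scanned last, and note that $X\subseteq N(u)$. Setting $x_c=2q/s$ on $K_X\setminus\{u\}$ and $x_c=0$ elsewhere satisfies \eqref{eq:lp} at the time $u$ was scanned. So $u$ was not added, a contradiction. Thus $|K|<d(2q)^d=(2k/\epsilon)^{\cO(d)}$.

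Now let $|S|\le k$, $u\in S\setminus K$ and $Y=N(S)\setminus N(u)$. Let $x$ be a solution of \eqref{eq:lp} from the time $u$ was scanned, extended by zeros. Then
\[
\sum_{c\in K\setminus S}x_c\ \ge\ q-k\ \ge\ k/\epsilon
\qquad\text{and}\qquad
\sum_{c\in K\setminus S}x_c\,w(N(c)\cap Y)\ \le\ w(Y)\ \le\ \sco(S).
\]
So some $c\in K\setminus S$ with $x_c>0$ has $w(N(c)\cap Y)\le(\epsilon/k)\,\sco(S)$. This $c$ precedes $u$, so Claim~\ref{cl:swap} gives $\sco(S-u+c)\ge(1-\epsilon/k)\,\sco(S)$. At most $k$ such exchanges move an optimal committee into $K$ and leave it a score of at least $(1-\epsilon)\opt$.
\end{proof}

Exhaustive search of $K$ gives the following.

\begin{corollary}\label{cor:fast}
On $K_{d,d}$-free profiles, a $(1-\epsilon)$-approximate solution of \prob\ can be found deterministically in time $(2k/\epsilon)^{\cO(dk)}|\I|^{\cO(1)}$.
\end{corollary}

\paragraph{Reducing the number of voters.}
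Delete the candidates outside $K$, shorten each vector $\lambda^v$ to length $|A_v\cap K|$, and drop the voters whose ballots become empty. Merge voters who now have equal ballots by adding their vectors. The vectors remain non-increasing, the graph remains $K_{d,d}$-free, and every subset of $K$ keeps its score.

There are at most $(|K|+1)^{d-1}$ distinct ballots of size less than $d$. At most $(d-1)\binom{|K|}{d}$ ballots have size at least $d$, since each $d$-set lies in fewer than $d$ of them. So the number of remaining voters is $n'\le d(|K|+1)^d$.

\paragraph{Completing the kernel.}
It remains to shorten the numbers, which we do by standard scaling and rounding (cf.\ \citealp{Man25}). If all remaining entries are zero, we leave them as they are. In that case $\opt=0$ by Lemma~\ref{lem:cand}, and every committee is optimal.

Otherwise, let $M>0$ be the largest remaining entry. Then $M\le\opt$, because a single candidate approved by the corresponding voter scores at least $M$. Put $\eta=\epsilon M/(kn')$ and replace each entry $\lambda$ by $\lfloor\lambda/\eta\rfloor$, an integer between $0$ and $kn'/\epsilon$. The vectors remain non-increasing. Let $\sco'$ and $\opt'$ refer to the resulting instance. The score of a committee $S\subseteq K$ with $|S|\le k$ is a sum of at most $kn'$ entries, so
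\[
\sco(S)-\epsilon\,\opt\ \le\ \eta\,\sco'(S)\ \le\ \sco(S).
\]
With Lemma~\ref{lem:cand} this gives $\eta\,\opt'\ge(1-2\epsilon)\opt$. Hence any $\beta$-approximate solution $S$ of the new instance satisfies $\sco(S)\ge\eta\beta\,\opt'\ge\beta(1-2\epsilon)\opt$. Running the construction with $\epsilon/2$ in place of $\epsilon$ proves the next theorem.

\begin{theorem}\label{thm:kernel}
For every $d\ge1$ and rational $\epsilon\in(0,1)$, \prob\ on $K_{d,d}$-free profiles has a $(1-\epsilon)$-approximate kernel that preserves $k$. The output has $(2k/\epsilon)^{\cO(d)}$ candidates and $(2k/\epsilon)^{\cO(d^2)}$ voters. Its OWA vectors are voter-specific and have integer entries of value at most $(2k/\epsilon)^{\cO(d^2)}$.
\end{theorem}

The kernel of \citet[Theorem~2]{Gupta25} has $(dk/\epsilon)^{\cO(d^2)}$ candidates and $(dk/\epsilon)^{\cO(d^3)}$ voters. Unlike ours, it does not alter the OWA vectors.

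\section{Outlook}

The shortlist of Algorithm~\ref{alg:main} depends on the OWA vectors only through the order of the individual scores. When all voters use the same Thiele function, the candidates can be ordered by their numbers of approvals. For a $K_{d,d}$-free profile and given $k$ and $\epsilon$, one shortlist then serves all monotone submodular Thiele rules at once.

We have not reproved the two other results of \citet{Gupta25}, namely the additive approximation with $k+1$ members and the algorithm parameterized by the total score. It would be interesting to know whether quotas also give a short proof of the former. Another question is whether $k$ can be removed from the base of the running time in Corollary~\ref{cor:fast}, as it can for coverage with ballots of bounded size.

\end{document}
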